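# THE IMPLICIT COMPLEMENTARITY PROBLEM: A RANDOMIZED QUASI-POLYNOMIAL ALGORITHM FOR THE WELL-CONDITIONED CONVEX CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The implicit complementarity problem is the equation $\min\{Ax+b,\ x-m(x)\}=0$ in $\mathbb R^n$. Suppose that the components of $m$ are Lipschitz convex functions, or differences of such functions, and that the solutions are Lipschitz stable under changes of the right-hand side. Let $\kappa$ be the condition number formed from known bounds on these Lipschitz constants. We give a randomized algorithm which reduces the residual by a factor $\varepsilon$ in an expected number $(n\kappa)^{O(\log n)}\log(1/\varepsilon)$ of evaluations of $m$ and real arithmetic operations. No smoothness, monotonicity, contraction or uniqueness is assumed. For a stable system of $n-d$ equations of this kind in $n$ unknowns, the exponent is $O(d+\log n)$, and the term $d$ cannot be removed.

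**Key Words.** Implicit Complementarity, Convex Equations, Metric Regularity, Random Homotopy, Complexity

## 1. INTRODUCTION

Let $A$ be a square matrix of order $n$, let $b\in\mathbb R^n$, and let $m:\mathbb R^n\to\mathbb R^n$. The implicit complementarity problem ICP$(A,b,m)$ asks for a vector $x$ with

$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0. \tag{1}$$

Its solutions are the zeros of

$$G(x)=\min\{Ax+b,\ x-m(x)\}. \tag{2}$$

More generally, $G(x)=y$ means that $x$ solves ICP$(A,b-y,m+y)$. A constant $m$ gives the linear complementarity problem (LCP). A piecewise linear convex $m$ gives the generalized LCP of Cottle and Dantzig [7], which is a system of convex equations as in Eaves [9].

For convex $m$, Pang [13] proved that nonsingularity of certain subgradient matrices, together with coerciveness, makes $G$ a homeomorphism. His iterative schemes for finding the solution [13, 14] rely on further hypotheses, of order or of contraction type. This leaves a basic question: is stability alone enough to compute a solution without a search that is exponential in $n$?

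We answer this affirmatively. Suppose that the components of $m$ are convex, or differences of convex functions, and that $G$ is metrically regular on a level set of the residual $\|G\|$. Let $\kappa$ be the resulting condition number, defined in Section 2. Given bounds on the constants involved, we halve the residual in expected time $(n\kappa)^{O(\log n)}$, using only values of $m$. The bound is quasi-polynomial whenever $\kappa$ is polynomial in $n$. It holds for all square systems with the same two properties.

To our knowledge, no bound subexponential in $n$ was available for this class, even with $\kappa$ polynomial in $n$. The convergence theorems for nonsmooth Newton methods, such as those of Qi and Sun [15] and Ralph [16], do not bound the work in terms of $n$ and $\kappa$. Nesterov's global bound for the Gauss–Newton method [12] needs a Lipschitz Jacobian; see [19] for recent work on such methods. The method of Zhang et al. [20] finds points that are stationary in a relaxed sense, and these need not be near solutions (Section 2.1). Moreover, Kornowski and Shamir [10] showed that a nonsmooth function can hide its descent directions from any subexponential number of queries.

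Our algorithm follows a random path of right-hand sides. Randomizing a homotopy to avoid singularities goes back to Chow, Mallet-Paret and Yorke [5]; see Attias et al. [2] for a recent quantitative version. The analysis needs a quantitative Sard theorem in the spirit of Yomdin [18]. The kinks of a convex function are known to be rare, by Alberti, Ambrosio and Cannarsa [1]. Covering estimates for them are given by Carlier, Delalande and Mérigot [4] and in [21]. Our Proposition 3.1 is a variant of these results with explicit constants.

The obstacle is that a well-conditioned map can distort volume by a factor $\kappa^n$. A rare set may therefore contain the solutions for most right-hand sides. The new step is Theorem 3.2. If the map is nearly affine on a ball in all but $2p$ directions, the distortion is exponential only in $p$. This is enough to show that, around the solutions for a random right-hand side, the map is nearly affine in all but $p$ directions on a polynomially smaller ball. After $O(\log n)$ halvings, plain random search works.

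The result concerns complexity only, and its constants are large. It gives no subexponential bound for problems with exponentially large $\kappa$, such as general P-matrix LCPs. We do not know whether the $\log n$ in the exponent is necessary.

Section 2 sets out the hypotheses and defines flat balls. Section 3 proves the halving theorem. Section 4 presents the algorithm and the main result, Theorem 4.3. Section 5 applies it to complementarity problems and discusses its sharpness for underdetermined systems.

## 2. PRELIMINARY DISCUSSION

**2.1. Some Basic Facts.** Norms are Euclidean, $B(x,r)$ is an open ball, and logarithms are to base 2. Throughout, $n\ge2$, $0\le d<n$, and $H:\mathbb R^n\to\mathbb R^{n-d}$ is continuous. The ICP corresponds to $H=G$ and $d=0$.

**Definition 2.1.** Let $\rho>0$ and $\Omega=\{x:\|H(x)\|<4\rho\}$. The map $H$ is *$(L,\tau)$-regular at level $\rho$* if the following two conditions hold.

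(3a) There is a convex $L$-Lipschitz function $g$ on $\mathbb R^n$ such that, on every ball contained in $\Omega$, $H$ is $L$-Lipschitz and $g+w^TH$ is convex for each unit vector $w$.

(3b) If $x\in\Omega$ and $\|y\|<4\rho$, there is an $x'$ with $H(x')=y$ and $\|x'-x\|\le\tau\|y-H(x)\|$.

The *condition number* is $\kappa=L\tau$.

Condition (3a) says that $H$ is delta-convex with control function $g$, in the terminology of Veselý and Zajíček [17]. The algorithm never uses $g$. Condition (3b) is metric regularity [8]. If $\Omega$ is nonempty, then $\kappa\ge1$. Regularity at one level implies regularity at every lower level.

**Proposition 2.2.** Let $H=G$ and $m_i=\varphi_i-\psi_i$, where all $\varphi_i,\psi_i$ are convex and $K$-Lipschitz on an open convex set containing $\Omega$. Then (3a) holds with $L=n(2K+\|A\|+1)$.

*Proof.* We have $G_i=\psi_i-\chi_i$, where
$$\chi_i(x)=\max\{\psi_i(x)-(Ax+b)_i,\ \varphi_i(x)-x_i\}$$
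is convex and $(K+\|A\|+1)$-Lipschitz on the given set. Put $g=\sum_i(\psi_i+\chi_i)$. Both $g$ and $G$ are $L$-Lipschitz there, and
$$g+w^TG=\sum_i\big[(1+w_i)\psi_i+(1-w_i)\chi_i\big]$$
is convex. Extend $g$ to $\mathbb R^n$ as the supremum of its supporting affine functions. Q.E.D.

Regularity does not exclude false stationary points of the residual. Consider
$$H(x)=\big(|x_1|-|x_2|-1,\ |x_1+x_2|-|x_1-x_2|\big).$$
Its eight affine pieces have determinant 2, and it covers the plane twice with a single branch point. Segments can therefore be lifted, and $H$ is regular. Since $H$ is even, the origin is Clarke stationary for $\|H\|$, although $H(0)\ne0$.

**2.2. Definition of Flatness.** Replacing $H(x)$ by $H(\tau\rho x)/\rho$, and $g$ likewise, we may take $\rho=\tau=1$ and $L=\kappa$. We keep this normalization through Proposition 4.2. Put

$$Q=\lceil 100n\kappa\rceil,\qquad \eta=Q^{-4}.$$

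Call $x$ *admissible* if $\|H(x)\|\le2$. In that case

$$B(x,200n/Q)\subseteq B(x,2/\kappa)\subseteq\Omega. \tag{4}$$

Indeed, if the largest ball about $x$ inside $\Omega$ has finite radius $r$, then $4\le2+\kappa r$.

If $T=DH(x)$ exists at a point $x\in\Omega$, then $T$ is onto and

$$\|Tu\|\ge\|u\|\quad\text{for all }u\perp\ker T. \tag{5}$$

To see this, apply (3b) to $y=H(x)+te$, where $\|e\|=1$, and let $t\downarrow0$. A limit point of $(x'-x)/t$ solves $Tu=e$ and has norm at most 1.

**Definition 2.3.** A unit vector $u$ is *steady* on a ball $B\subseteq\Omega$ if
$$\|(DH(x)-DH(x'))u\|\le\eta$$
for all $x,x'\in B$ at which $H$ is differentiable. The ball is *$k$-flat* if at least $n-k$ orthonormal vectors are steady on it.

A ball inside a $k$-flat ball is $k$-flat. Every ball in $\Omega$ is $k$-flat for $k\ge n$. The centers of the $k$-flat balls of a given radius form a closed set, by compactness of the set of orthonormal frames. Hence the events considered below are measurable.

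Let $U$ be spanned by orthonormal vectors steady on $B$, and let $T$ be the Jacobian at some point of $B$. Then

$$\|H(x+u)-H(x)-Tu\|\le\sqrt n\,\eta\|u\|\qquad(u\in U;\ \ x,\,x+u\in B). \tag{6}$$

For almost every $x$ this follows from Rademacher's theorem by integration along the segment. For the remaining $x$ it follows by continuity.

We write $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$. Comparison with a cylinder and a double cone gives

$$\omega_k\le2\omega_{k-1},\qquad \omega_{k-1}\le (k/2)\,\omega_k. \tag{7}$$

## 3. EXISTENCE OF FLAT BALLS

**3.1. Estimates on Slices.** We first show that, within any affine subspace, few points have many unsteady directions.

**Proposition 3.1.** Let $V$ be a subspace of dimension $k$, let $1\le p\le k$ and $0<r\le R$, and suppose that $B(z,2R)\subseteq\Omega$. Consider the points $x\in(z+V)\cap B(z,R)$ for which $V$ does not contain $k-p+1$ orthonormal vectors steady on $B(x,r)$. These points form a set of $k$-dimensional measure at most

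$$12^k\,(Q^{16}r/R)^{p/2}\,\omega_kR^k.$$

*Proof.* We may assume $r<Q^{-16}R$, since otherwise the bound is trivial. Put
$$\theta=\eta/10,\qquad h=\kappa r/\theta,\qquad \lambda=R/\kappa,\qquad \sigma=\sqrt{2Rh}.$$
Then $r+h\le R$ and $\sigma\le R$. Let $f$ be the restriction of $g$ to $z+V$. Its subgradients are vectors in $V$ of norm at most $\kappa$.

For $x\in(z+V)\cap B(z,R)$, let $P_x$ be the set of all subgradients of $f$ at points within distance $h$ of $x$. Call $x$ *rough* if no $(p-1)$-dimensional affine subspace of $V$ passes within $\theta$ of every member of $P_x$.

*Step 1: points that are not rough have the required steady vectors.* Take such an affine subspace for $x$, and let $u\in V$ be a unit vector orthogonal to its direction. There are $k-p+1$ orthonormal choices of $u$. For $q^\pm\in\partial f(x\pm hu)$,
$$g(x+hu)+g(x-hu)-2g(x)\le h\,(q^+-q^-)^Tu\le2\theta h.$$

Fix a unit vector $w$. The functions $\phi_\pm=g\pm w^TH$ are convex and $2\kappa$-Lipschitz on $B(z,2R)$. Their second differences $D_\pm$ at the same three points are nonnegative, and $D_++D_-\le4\theta h$.

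Let $x'\in B(x,r)$. The directional derivative $\phi_\pm'(x';u)$ lies between the backward and forward difference quotients of step $h$ at $x'$. Each quotient differs from the corresponding one at $x$ by at most $4\kappa r/h=4\theta$. Thus $\phi'_\pm(x';u)$ lies in an interval of length $D_\pm/h+8\theta$ that does not depend on $x'$.

Where $DH(x')$ exists,
$$w^TDH(x')u=\tfrac12\big(\phi_+'(x';u)-\phi_-'(x';u)\big).$$
This number therefore lies in a fixed interval of length at most $10\theta=\eta$. As $w$ was arbitrary, $u$ is steady on $B(x,r)$.

*Step 2: few points are rough.* If $x$ is rough, choose $q_0,\dots,q_p\in P_x$ successively, each at distance more than $\theta$ from the affine hull of its predecessors. Their convex hull $\Delta_x$ has $p$-dimensional volume at least $\theta^p/p!$. Each $q_i$, and hence each $q\in\Delta_x$, satisfies

$$f(\zeta)\ge f(x)+q^T(\zeta-x)-2\kappa h\qquad(\zeta\in z+V). \tag{8}$$

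We use the proximal form of the Brøndsted–Rockafellar argument [3]. For $v\in z+V$, let $\Pi(v)$ be the minimizer of $\lambda f(\zeta)+\frac12\|\zeta-v\|^2$ over $z+V$. The map $\Pi$ is nonexpansive [11].

Let $q\in\Delta_x$ and $\zeta=\Pi(x+\lambda q)$. Then $q+(x-\zeta)/\lambda$ is a subgradient of $f$ at $\zeta$. Adding its subgradient inequality, evaluated at $x$, to (8) gives
$$\|\zeta-x\|^2\le2\kappa h\lambda=\sigma^2.$$
Consequently $\Pi$ maps
$$Z_x=x+\lambda\Delta_x+\{v\in V:\|v\|\le\sigma\}$$
to within $2\sigma$ of $x$. Rough points more than $4\sigma$ apart therefore have disjoint sets $Z_x$.

Each $Z_x$ lies in $(z+V)\cap B(z,3R)$ and has volume at least $(\lambda\theta)^p\omega_{k-p}\sigma^{k-p}/p!$. Take a maximal family of rough points with mutual distances exceeding $4\sigma$. The closed balls of radius $4\sigma$ about them cover all rough points. By (7), their total $k$-dimensional volume is at most
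$$\frac{\omega_k(3R)^k\,p!}{(\lambda\theta)^p\,\omega_{k-p}\,\sigma^{k-p}}\;\omega_k(4\sigma)^k\ \le\ 12^k\Big(\frac{2p\sigma}{\lambda\theta}\Big)^p\omega_kR^k.$$
Finally, $2p\sigma/(\lambda\theta)=p\,(20\kappa)^{3/2}Q^6\sqrt{r/R}\le Q^8\sqrt{r/R}$. Q.E.D.

**3.2. Random Right-Hand Sides.** We now pass from the domain of $H$ to its range. The essential feature of the next estimate is that its exponent involves $p$ and not $n$.

**Theorem 3.2.** Let $p\ge\max\{1,4d\}$ be an integer, let $\bar x$ be admissible, and let $0<2r\le R\le1/Q$. Suppose that $B(\bar x,R)$ is $2p$-flat. Let $y$ be uniformly distributed in any ball of radius $s=R/Q^2$ in $\mathbb R^{n-d}$. Then, except with probability at most
$$(Q^{106}r/R)^{p/4},$$
the ball $B(x,r)$ is $p$-flat for every solution $x\in B(\bar x,R/4)$ of $H(x)=y$.

*Proof.* We may assume $p<n$ and $r<Q^{-106}R$. Put $k=\min\{2p,n\}$. Let $U$ be spanned by $n-k$ orthonormal vectors steady on $B(\bar x,R)$, and let $V=U^\perp$. Fix a Jacobian $T$ at a point of this ball. Set
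$$W=U\cap(\ker T)^\perp,\qquad \nu=\dim W,\qquad c=n-\nu.$$
Then $2\le k\le c\le k+d\le9p/4$ and $\nu\le n-d$. Let $J$ be the factor by which $T$ multiplies $\nu$-dimensional volume on $W$, with $J=1$ if $\nu=0$.

Let $B(\bar y,s)$ be the ball from which $y$ is drawn. Define
$$S=\{x\in B(\bar x,R/4):\ H(x)\in B(\bar y,s),\ \ B(x,r)\text{ is not }p\text{-flat}\},$$
and let $S^+$ be the union of the balls $B(x,r)$ with $x\in S$. We must bound the volume of $H(S)$.

The set $S^+$ is open and lies in $B(\bar x,R/2)$. For $x\in S^+$ we have $\|H(x)-\bar y\|\le s+\kappa r$. Also, $B(x,2r)$ lies in $B(\bar x,R)$ and is not $p$-flat.

*Step 1: the volume of $S^+$.* Write $x\in S^+$ as $\bar x+w+v$, with $w\in W$ and $v\in W^\perp$. The ball of radius $R/2$ in $W^\perp$ contains a net of mesh $s/(3n\kappa)$ having at most $(1+3n\kappa Q^2)^c\le Q^{3c}$ points. If $v_i$ is a net point nearest to $v$, then (6) yields
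$$\|Tw+H(\bar x+v_i)-\bar y\|\le s+\kappa r+\sqrt n\,\eta R+\frac{s}{3n}\le\Big(1+\frac1n\Big)s.$$
Since $(1+1/n)^n<3$, the vector $w$ is confined to a set of $\nu$-dimensional volume at most $3Q^{3c}\omega_\nu s^\nu/J$.

Next write $v=v'+v''$, with $v'\in U\cap W^\perp$ and $v''\in V$. The vector $v'$ is confined to a set of $(c-k)$-dimensional volume at most $(2R)^{c-k}$.

Fix $w$ and $v'$, and put $z=\bar x+w+v'$. If $x\in S^+\cap(z+V)$, then $V$ cannot contain $k-p+1$ orthonormal vectors steady on $B(x,2r)$. Otherwise these vectors and the basis of $U$ would make that ball $p$-flat. By (4), Proposition 3.1 applies. Together with (7), it shows that the slice $S^+\cap(z+V)$ has volume at most $\alpha(2R)^k$, where
$$\alpha=12^k(Q^{17}r/R)^{p/2}.$$
Fubini's theorem now gives

$$\operatorname{vol}S^+\le3\,Q^{3c}\,\omega_\nu s^\nu\,(2R)^c\,\alpha/J. \tag{9}$$

*Step 2: the volume of $H(S)$.* Put $h=r/n$. Tile $\mathbb R^n$ by boxes, each the product of a cube of side $h$ in $W$ and a cube of side $h/Q^2$ in $W^\perp$. A box has diameter less than $r$, so any box meeting $S$ lies in $S^+$. Hence at most $Q^{2c}h^{-n}\operatorname{vol}S^+$ boxes meet $S$.

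Take such a box, with center $x_0$. At a point $x_0+w+v$ of the box, (6) gives
$$\|H(x_0+w+v)-H(x_0)-Tw\|\le n\eta h+\kappa\sqrt n\,h/Q^2\le h/(2n).$$
By (5), the component of this error in $TW$ equals $Tw'$ for some $w'\in W$ with $\|w'\|\le h/(2n)$.

The image of the box therefore lies in a translate of a product of two sets. The first is the image under $T$ of a cube of side $(1+1/n)h$ in $W$. The second is a cube of side $h$ in $(TW)^\perp$. This product has volume at most $3Jh^{n-d}$. Using (9), we obtain
$$\operatorname{vol}H(S)\le9\,Q^{5c}\,\omega_\nu s^\nu\,(2R)^c\,\alpha\,h^{-d}.$$

Divide by $\omega_{n-d}s^{n-d}$. By (7), $\omega_\nu/\omega_{n-d}\le(n/2)^c$. Also $R/s=Q^2$ and $s/h\le R/r$. The probability in question is thus at most
$$9\,(nQ^7)^c\,\alpha\,(R/r)^d\ \le\ Q^{8c}\,(Q^{17}r/R)^{p/2}\,(R/r)^d.$$
The theorem follows from $c\le9p/4$ and $d\le p/4$. Q.E.D.

## 4. RANDOM ITERATES

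**4.1. Local Properties.** On a flat ball, a random step has a fair chance of reducing the residual. The steady vectors need not be known.

**Proposition 4.1.** Let $x$ be admissible, let $0<\gamma\le1/Q$, and suppose that $B(x,2\gamma)$ is $k$-flat. Let $y$ satisfy $D:=\|y-H(x)\|\ge Q^2\gamma$. If $\xi$ is uniform in $B(0,\gamma)$, then with probability at least $Q^{-k-1}$,
$$\|y-H(x+\xi)\|\le D-\gamma/(4n).$$

*Proof.* Put $e=(y-H(x))/D$. By (3b) there is a vector $\xi^*$ with $\|\xi^*\|\le\gamma/n$ and $H(x+\xi^*)=H(x)+(\gamma/n)e$.

Take $U$ and $T$ as in (6), with $U$ of codimension at most $k$. Let $P$ be the orthogonal projection onto the span of $U^\perp$ and $T^Te$. Its rank is at most $k+1$. Put $\beta=1/(4n\kappa)$.

Suppose that $\|\xi\|<\gamma$ and $\|P(\xi-\xi^*)\|\le\beta\gamma$. Pass from $x+\xi^*$ to $x+\xi$ by adding first $P(\xi-\xi^*)$ and then $u=(I-P)(\xi-\xi^*)$. All three points lie in $B(x,2\gamma)$. Since $u\in U$, $e^TTu=0$ and $\|u\|\le2\gamma$, inequality (6) gives
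$$e^T\big(H(x+\xi)-H(x)\big)\ge\frac\gamma n-\kappa\beta\gamma-2\sqrt n\,\eta\gamma\ge\frac{\gamma}{2n}.$$
Because $D\ge2n\kappa^2\gamma$, it follows that
$$\|y-H(x+\xi)\|^2\le D^2-\frac{D\gamma}{n}+\kappa^2\gamma^2\le\Big(D-\frac{\gamma}{4n}\Big)^2.$$

The vectors $\xi$ just considered include the image of $B(0,\gamma)$ under the affine map
$$\zeta\mapsto\xi^*+(1-1/n)\big(\beta P\zeta+(I-P)\zeta\big).$$
Its determinant is at least $\beta^{k+1}/4\ge Q^{-k-1}$. Q.E.D.

**4.2. Global Convergence.** Put $p_j=2^{j+2}(d+1)$, and let $\ell$ be the least positive integer with $p_\ell\ge n$. Then $\ell\le\log n$. Define integers

$$a_\ell=22,\qquad a_j=\Big\lceil\frac{a_{j+1}+108}{1-2^{-j}}\Big\rceil\quad(j=\ell-1,\dots,1). \tag{10}$$

Since $\prod_{j\ge1}(1-2^{-j})\ge1/4$, we have

$$a_1\le4\big(22+109(\ell-1)\big)\le436\log n. \tag{11}$$

Finally, set
$$t_j=Q^{-a_j},\qquad R_j=Qt_j,\qquad \delta=t_1,\qquad \gamma=\delta/Q^2.$$

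One *round* of the algorithm starts from a point $x^0$ with $\|H(x^0)\|\le1$. All random choices are independent.

*Step 1.* Choose $x(0)$ uniformly in the cube $x^0+(-1/Q,1/Q)^n$.

*Step 2.* For $j=1,\dots,\ell$, let $v_j:[0,1)\to\mathbb R^{n-d}$ be constant on each interval $[it_j,(i+1)t_j)$, with each value uniform in $B(0,1/Q)$. Define the target path
$$y(t)=(1-t)H(x(0))+\int_0^t\sum_{j=1}^{\ell}v_j(s)\,ds.$$

*Step 3.* For $t=\delta,2\delta,\dots,1$, perform the following *stage*. Start with $x=x(t-\delta)$. While $\|H(x)-y(t)\|>\delta$, make a *trial*: draw $\xi$ uniformly in $B(0,\gamma)$, and replace $x$ by $x+\xi$ if this lowers $\|H(x)-y(t)\|$ by at least $\gamma/(4n)$. When the loop ends, put $x(t)=x$.

The round returns $x(1)$. It is abandoned if it needs more than $Q^{a_1+p_1+5}$ trials in all.

**Proposition 4.2.** With probability at least $1/2$, a round returns a point $x$ with $\|H(x)\|\le1/2$.

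*Proof.* We analyze the round without its limit on trials. A time $t$ is *reached* if $x(t)$ becomes defined.

We have $\|H(x(0))\|\le1.01$ and $\ell/Q\le0.01$. Thus $\|y(t)\|\le1.02$, and $y$ moves with speed at most 2. Each stage starts with $\|H(x)-y(t)\|\le3\delta$, so all current points are admissible.

A stage contains at most $3\delta\cdot4n/\gamma=12nQ^2$ successful trials, and it moves $x$ by at most $12n\delta$. Hence, for reached times,

$$\|x(t)-x(t')\|\le12n\,|t-t'|. \tag{12}$$

If time 1 is reached, then $\|H(x(1))\|\le0.01+\delta\le1/2$. It remains to bound the number of trials.

For a multiple $t$ of $t_j$ in $[0,1]$, call the pair $(j,t)$ *bad* if $t$ is reached and $B(x(t),R_j)$ is not $p_j$-flat. No pair $(\ell,t)$ is bad. We claim that the probability of having any bad pair is at most $2/Q$.

*The start.* Apply Proposition 3.1 on the lines through the initial cube parallel to the $i$-th axis, with $k=p=1$, $R=1/Q$ and $r=R_\ell=Q^{-21}$. This is allowed by (4). The $i$-th unit vector fails to be steady on $B(x(0),R_\ell)$ with probability at most $12Q^{-2}$. So this ball is $0$-flat, except with probability at most $12nQ^{-2}\le1/Q$.

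When $j<\ell$ and $t<t_{j+1}$ is reached, (12) shows that $B(x(t),R_j)\subseteq B(x(0),R_\ell)$. If the latter ball is $0$-flat, no such pair is bad.

*Later times.* Fix $j<\ell$ and a multiple $t\ge t_{j+1}$ of $t_j$. Let $t'$ be the multiple of $t_{j+1}$ with $t_{j+1}\le t-t'<2t_{j+1}$. We show that

$$\Pr\big[(j,t)\text{ is bad and }(j+1,t')\text{ is not}\big]\le Q^{-2}t_j. \tag{13}$$

Condition on every random choice except the value $v$ of $v_{j+1}$ on $[t',t'+t_{j+1})$. The path up to time $t'$ does not involve $v$. The conditioning therefore determines whether $t'$ is reached, and if so it determines $x(t')$. We may suppose that $t'$ is reached and that $B(x(t'),R_{j+1})$ is $2p_j$-flat. The target $y(t)$ is a fixed vector plus $t_{j+1}v$, so it is uniform in a ball of radius $R_{j+1}/Q^2$.

Suppose that $(j,t)$ is bad. By (3b) there is an $x^*$ with $H(x^*)=y(t)$ and $\|x^*-x(t)\|\le\delta$. By (12),
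$$\|x^*-x(t')\|<24nt_{j+1}+\delta\le R_{j+1}/4.$$
The ball $B(x^*,2R_j)$ contains $B(x(t),R_j)$, so it is not $p_j$-flat. Theorem 3.2 bounds the conditional probability that such an $x^*$ exists by
$$\big(2Q^{106+a_{j+1}-a_j}\big)^{p_j/4}\le\big(Q^{-1-2^{-j}a_j}\big)^{2^j}\le Q^{-2}t_j.$$
Here we used (10) and $p_j/4\ge2^j\ge2$. This proves (13).

For each $j$ there are at most $1/t_j$ values of $t$ to consider. The events in (13) thus have total probability at most $\ell Q^{-2}\le1/Q$. If there is a bad pair, take one with $j$ largest. Then either the initial ball is not $0$-flat or one of the events in (13) occurs. This proves the claim.

*The number of trials.* Consider a stage that starts at $x(t)$, where $(1,t)$ is not bad. For every current point $x$ of this stage, $B(x,2\gamma)\subseteq B(x(t),R_1)$. By Proposition 4.1, each trial succeeds with probability at least $Q^{-p_1-1}$, conditionally on $x(0)$, the target path and the earlier trials.

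The whole round has at most $12nQ^2/\delta\le Q^{a_1+3}$ successes. The expected number of trials in such stages is therefore at most $Q^{a_1+p_1+4}$. By Markov's inequality, their number exceeds the limit with probability at most $1/Q$.

Altogether, the round is abandoned with probability at most $3/Q<1/2$. Q.E.D.

We now drop the normalization. An *operation* is an evaluation of $H$, a real arithmetic operation or comparison, or a uniform draw from a ball or a cube.

**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $H:\mathbb R^n\to\mathbb R^{n-d}$ be $(L,\tau)$-regular at level $\rho$, and put $\kappa=L\tau$. Given $L,\tau,\rho$, a point $x^0$ with $\|H(x^0)\|\le\rho$, and $\varepsilon\in(0,1/2]$, a randomized algorithm finds a point $x$ with
$$\|H(x)\|\le\varepsilon\rho\qquad\text{and}\qquad\operatorname{dist}\big(x,H^{-1}(0)\big)\le\tau\varepsilon\rho$$
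in an expected number of operations at most
$$(n\kappa)^{C(d+\log n)}\log(1/\varepsilon).$$

*Proof.* Normalize as in Section 2.2 and repeat rounds from $x^0$ until one returns. By Proposition 4.2, the expected number of rounds is at most 2. Restart from the returned point with $\rho/2$ in place of $\rho$; the constants $L$ and $\tau$ remain valid. After $\lceil\log(1/\varepsilon)\rceil$ such halvings the residual bound holds, and the distance bound follows from (3b).

The target path can be updated from one stage to the next. A round therefore costs $O(n^2Q^{a_1+p_1+5})$ operations. Now use (11), $p_1=8(d+1)$ and $Q\le(n\kappa)^8$. Q.E.D.

## 5. APPLICATIONS AND SHARPNESS

**5.1. Complementarity Problems.** Proposition 2.2 and Theorem 4.3 with $d=0$ give the result announced in the Introduction.

**Theorem 5.1.** Let $\rho>0$, $\|G(x^0)\|\le\rho$ and $\Omega=\{x:\|G(x)\|<4\rho\}$. Suppose that

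(14a) each $m_i$ is a difference of two functions that are convex and $K$-Lipschitz on an open convex set containing $\Omega$;

(14b) whenever $\|y\|,\|y'\|<4\rho$, each solution of ICP$(A,b-y,m+y)$ lies within $\tau\|y-y'\|$ of a solution of ICP$(A,b-y',m+y')$.

Let $L\ge n(2K+\|A\|+1)$ and $\kappa=L\tau$. Given $L,\tau,\rho,x^0$ and $\varepsilon\in(0,1/2]$, the algorithm finds a point with $\|G(x)\|\le\varepsilon\rho$ that lies within $\tau\varepsilon\rho$ of a solution of (1). The expected number of evaluations of $m$ and other operations is $(n\kappa)^{O(\log n)}\log(1/\varepsilon)$.

Next we consider the hypotheses of Pang's existence and uniqueness theorem [13, Theorem 3.9], taken with the trivial splitting. They require that $m$ have convex components and that the following hold.

(15a) Every matrix $\Lambda A+(I-\Lambda)(I-E)$ is nonsingular, where $\Lambda$ is diagonal with entries in $[0,1]$ and the rows of $E$ are subgradients of $m_1,\dots,m_n$ at a common point $x$.

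(15b) For every partition $(\alpha,\beta)$ of $\{1,\dots,n\}$, the norm of $\big((Ax)_\alpha,\ (x-m(x))_\beta\big)$ tends to infinity with $\|x\|$.

His conclusion is that $G$ is a homeomorphism of $\mathbb R^n$.

**Corollary 5.2.** Let $m$ have convex components and satisfy (15a) and (15b). Then, for every $b$ and $\rho$, conditions (14a) and (14b) hold with finite constants. One may take for $\tau$ the largest norm of the inverse of a matrix in (15a) with $x\in\overline\Omega$. Thus Theorem 5.1 applies to the unique solution.

*Proof.* By (15b), $\Omega$ is bounded. The convex functions $m_i$ are Lipschitz on a ball containing it, which gives (14a). The matrices in (15a) with $x\in\overline\Omega$ form a compact set, so $\tau$ is finite.

Every member of Clarke's generalized Jacobian of $G$ at $x$ has the form in (15a). A locally Lipschitz map whose generalized Jacobian at a point contains only nonsingular matrices has a Lipschitz local inverse [6]. Hence $G^{-1}$ is locally Lipschitz.

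Since $G$ maps null sets to null sets, both $G^{-1}$ at $y$ and $G$ at $G^{-1}(y)$ are differentiable for almost every $y$. The chain rule gives $\|DG^{-1}(y)\|\le\tau$ almost everywhere in $B(0,4\rho)$. So $G^{-1}$ is $\tau$-Lipschitz on this ball, which is (14b). Q.E.D.

For piecewise linear data the solution can be found exactly.

**Corollary 5.3.** Let $H(x)=\min_{1\le i\le k}(M^ix+q^i)$, where the $M^i$ are square and the data are rational, of total length $N$. Suppose that (3b) holds at every level with a known $\tau$. Let $K$ be a known bound on the row norms of the $M^i$, and put $\kappa=nK\tau$. Then an exact solution of the generalized LCP $H(x)=0$ is found in an expected number $(n\kappa)^{O(\log n)}N^{O(1)}$ of operations.

*Proof.* Condition (3a) holds with $g=-\sum_jH_j$ and $L=nK$. Starting from the origin, compute $x$ with $\|H(x)\|\le\varepsilon'$. For each row $j$, let $i(j)$ attain the minimum at $x$. Consider the linear program
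$$\min t\quad\text{subject to}\quad t\ge0,\qquad (M^iz+q^i)_j\ge-t\ \ \text{for all }i,j,\qquad (M^{i(j)}z+q^{i(j)})_j\le t\ \ \text{for all }j.$$
Its value is at most $\varepsilon'$. That value is a rational number whose length is bounded by a polynomial in $N$, whatever the indices $i(j)$ are. It is therefore zero for a suitable $\varepsilon'=2^{-N^{O(1)}}$. An optimal $z$, computable in polynomial time, then solves $H(z)=0$. Q.E.D.

**5.2. The Role of $d$.** Underdetermined systems arise when the data of (1) contain additional free variables. We close by checking that the term $d$ in Theorem 4.3 is necessary. The argument adapts the hidden-cone construction of Kornowski and Shamir [10], and we claim no novelty for it.

**Proposition 5.4.** Let $1\le d<n$ and $\kappa\ge16$. Suppose that a randomized method makes at most $N$ evaluations. Suppose also that it returns a point with $\|H(x)\|\le1/2$, with probability at least $1/2$, whenever $H$ is $(\kappa,1)$-regular at level 1 and $\|H(0)\|=1$. Then $N+1\ge(\kappa/16)^{d/2}$.

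*Proof.* Put $\mu=\kappa/4$. For a unit vector $u\in\mathbb R^{d+1}$, define
$$f_1(z)=\|z\|,\qquad f_2(z)=(\mu-1)\|z\|-\mu u^Tz,\qquad f=\min\{f_1,f_2\}.$$
Let $H(z,z')=(1+f(z),z')$, where $z'\in\mathbb R^{n-d-1}$. Condition (3a) holds with $g=f_1+f_2+\max\{f_1,f_2\}$ and $L=\kappa$.

For (3b), it suffices to lower and to raise $f$ by at least $t$ along paths of length $t$. To lower $f$, move in the direction $u$ if $f_2\le f_1$. Otherwise move radially to the origin and continue along $u$. To raise $f$, move in the direction $-u$ while $f_2<f_1$, and then move radially outward, using the direction $-u$ at the origin.

Now choose $u$ uniformly. For fixed $z\ne0$, the event $f_2(z)<f_1(z)$ is a spherical cap of angle $\vartheta\le\pi/2$ with $\sin^2\vartheta\le16/\kappa$. Its probability is at most $\frac12\sin^d\vartheta\le\frac12(16/\kappa)^{d/2}$.

Fix the random choices of the method and run it on the map $(1+\|z\|,z')$. This produces at most $N$ query points and one output, all independent of $u$. Unless $f_2<f_1$ at one of these points, the run on $H$ is the same and fails. Hence $\frac12\le\frac12(N+1)(16/\kappa)^{d/2}$. Q.E.D.

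When $d\ge\log n$ and $\kappa\ge\max\{n,256\}$, the cost of halving the residual in Theorem 4.3 is therefore optimal up to the constant in the exponent. The case $d=n-1$ shows that delta-convexity and an error bound for the residual do not suffice for a subexponential algorithm. The quasi-polynomial bound for the ICP depends on there being as many equations as unknowns.
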